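# Parameter Stability With and Without a Kernel

Claude

*Autonomous unpublished manuscript*

**Abstract.** When one of $n$ training examples is resampled, gradient descent on a wide shallow network moves its parameters by $O(1/n)$. Richards and Kuzborskij (2021) used this to prove risk bounds that need no kernel. We ask which problems admit such a guarantee when the algorithm, the architecture and the number of parameters are unrestricted. Our main theorem extracts a kernel from any stable learner of a translation-invariant margin problem. In particular, for every norm, balls with a constant margin can be learned stably if and only if a kernel separates them linearly, possibly at a larger constant margin. For $\ell_p^d$ with $p\ge2$, we show that the optimal stability is of order $\min\{n^{-1/2},d^{1/2-1/p}/n\}$, although one positive example suffices to learn. For everywhere-defined Boolean classes, stability does go beyond kernels: the rate $1/n$ is attainable exactly when the Littlestone dimension is finite. As a consequence of the lower bounds, online learnability does not imply private learnability, either for partial concept classes or for regression.

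## 1 Introduction

A learner receives a tuple $S=(z_1,\dots,z_n)$ of independent examples $z_i=(x_i,y_i)$ from an unknown distribution $P$. It returns parameters $W_S$, which determine a predictor $f_S$. Let $S^{(i)}$ be the tuple with $z_i$ resampled. The *on-average parameter stability* $\gamma$ of the learner (Lei and Ying, 2020) is defined by

$$\gamma^2=\sup_P\ \frac1n\sum_{i=1}^n\mathbf E\,\|W_S-W_{S^{(i)}}\|^2. \tag{1}$$

If predictions and losses are Lipschitz in the parameters, the expected generalisation gap is $O(\gamma)$.

For a smooth convex loss, $T$ steps of gradient descent (GD) with step size $\eta$ give

$$\gamma\lesssim \eta T/n \tag{2}$$

(Hardt et al., 2016). Richards and Kuzborskij (2021) proved (2) for shallow networks of width $m\gtrsim(\eta T)^3$. They proposed it as a route to generalisation that avoids the Neural Tangent Kernel. Later work reduced the width and treated other losses and deeper networks (Lei et al., 2022; Taheri and Thrampoulidis, 2023; Wang et al., 2023).

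These proofs exploit a small model Hessian, which also makes the network close to linear in its parameters. They therefore leave a basic question open. Does a bound like (2) force a kernel to exist, or could a better proof, algorithm or parameterisation deliver it for any learnable problem?

The question is about the rate $1/n$. At a fixed accuracy the rate $n^{-1/2}$ is free, because a learner can discard all but a constant number of examples. In contrast, a training time that suffices for a fixed accuracy makes (2) of order $1/n$. The Euclidean norm in (1) also matters. If only the *predictions* must be stable, every VC class attains the rate $1/n$ (Dagan and Feldman, 2020).

## 2 Our Contributions

Let $\gamma_n(\mathcal F,\varepsilon)$ be the best stability with which any learner reaches error $\varepsilon$ on a class $\mathcal F$. We normalise predictions to be 1-Lipschitz in the parameters and assume no convexity or smoothness.

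### 2.1 A Stable Learner Yields a Kernel

Fix a finite-dimensional normed space $X$ and a *gap* $D>1$. The class $\mathcal B(X,D)$ describes one radial unit with an unknown centre $h\in X$. The label is $1$ if $\|x-h\|\le1$ and $0$ if $\|x-h\|\ge D$, and other inputs do not occur.

Let $\kappa(X)$ be the infimum of those $D$ for which some continuous positive definite function $k$ satisfies

$$k(u)\ge\tfrac34\ \text{ for }\|u\|\le1,\qquad k(v)\le\tfrac12\ \text{ for }\|v\|\ge D.$$

For $D>\kappa(X)$, the unit-norm function $k(\cdot-h)$ separates the labels with a constant margin, so a kernel machine has stability $O(1/n)$. We prove a converse (Theorem 1 and Corollary 1). For $\Lambda\ge8$ and large $n$,

$$\gamma_n\big(\mathcal B(X,D),\tfrac18\big)\le\frac\Lambda n\quad\Longrightarrow\quad \kappa(X)\lesssim D\,\Lambda^2\log\Lambda .$$

Thus any proof of (2) for an accurate learner of this problem, on any architecture, produces a kernel. Its gap is larger by a factor polynomial in $\eta T$ and independent of the dimension.

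### 2.2 Shallow Networks That Cannot Be Learned Stably

For $1\le p\le2$ the function $k(u)=(3/4)^{\|u\|_p^p}$ is positive definite (Schoenberg, 1938), so $\kappa(\ell_p^d)\le3$. For $2\le p\le\infty$, Theorem 2 gives the exact order

$$\gamma_n\big(\mathcal B(\ell_p^d,4),\tfrac18\big)\asymp\min\Big\{\frac1{\sqrt n},\ \frac{d^{1/2-1/p}}n\Big\}.$$

Dimension-free stability of order $1/n$ therefore ends exactly where Schoenberg's kernels end.

The lower bound also applies to regression with the shallow teacher networks

$$\mathcal Q_d=\Big\{x\mapsto\operatorname{clip}\Big(\tfrac1{15}\Big(16-\sum_{j=1}^d(x_j-h_j)^4\Big)\Big)\ :\ h\in\mathbb R^d\Big\},$$

where $\operatorname{clip}$ is the projection onto $[0,1]$. This class has dimension-free sample complexity, even online (Proposition 1). Yet a bound of the form (2) for an accurate learner, valid for all large $n$, requires $\eta T\gtrsim d^{1/4}$.

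### 2.3 Stability Without a Kernel

For everywhere-defined Boolean classes, Theorem 3 gives a trichotomy:

| Class | Optimal stability |
|---|---|
| finite Littlestone dimension | $\Theta(1/n)$ |
| finite VC dimension, infinite Littlestone dimension | $\Theta(n^{-1/2})$ |
| infinite VC dimension | no accurate learner exists |

The first case contains classes that no kernel separates with a constant margin. Lines in a projective plane of order $q$ have Littlestone dimension 2. For a unit-norm feature map, the mean feature of a random line is within $O(q^{-1/2})$ of the global mean in root mean square, because two distinct points of a random line form a uniform pair. The margin is therefore $O(q^{-1/2})$.

### 2.4 Online Learning Does Not Imply Private Learning

For Boolean classes, private and online learnability coincide (Alon et al., 2019; Bun et al., 2020). Alon et al. (2021) asked whether this persists for partial concept classes. Jung et al. (2020) and Golowich (2021) studied the same question for regression and obtained sufficient conditions. To our knowledge, the implication from online to private learning has remained open in both settings.

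It fails in both (Corollary 2). The class $\mathcal B(\ell_\infty^d,4)$ has Littlestone dimension one and needs $\Omega(\sqrt d)$ examples to be learned privately. The class $\mathcal Q_d$ needs $\Omega(d^{1/4})$.

### 2.5 Future Directions and Limitations

Theorem 1 uses translation invariance in an essential way. For a general target it gives a kernel metric in which opposite labels are far apart, and we deduce linear separability only for balls. We do not characterise stable learnability for all real-valued classes.

The best exponent of $\Lambda$ in Section 2.1 lies between 1 and 2. The lower end follows from Theorem 2 and Corollary 1(a) applied to $\ell_\infty^d$.

Our lower bounds concern the mean square in (1). They do not limit arguments that use only its first moment. Finally, the stable learner for Littlestone classes is neither efficient nor gradient-based.

## Notation

The symbols $\lesssim$ and $\asymp$ hide universal constants. A function $k:X\to\mathbb R$ is *positive definite* if $k(0)=1$ and all matrices $(k(x_i-x_j))_{ij}$ are symmetric positive semi-definite.

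A *class* consists of functions with values in $[0,1]\cup\{*\}$, where $*$ means undefined. It is *total* if $*$ never occurs, and *Boolean* if all defined values are $0$ or $1$. A distribution is *realisable* if $y=g(x)$ almost surely for some $g$ in the class. The supremum in (1) runs over realisable distributions.

The *Littlestone dimension* of a Boolean class is the largest depth of a complete binary tree of inputs in which the labels along every path are realised by some member. The *sequential fat-shattering dimension* $\operatorname{sfat}_\beta$ is the largest $T$ for which there are inputs $x_t(b_{<t})$ and levels $s_t(b_{<t})$ such that every $b\in\{\pm1\}^T$ has a member $g$ with $b_t(g(x_t)-s_t)\ge\beta$ for all $t$.

## 3 Main Results and Proof Sketch

Section 3.1 states the results, and Section 3.2 explains how the kernel is found.

### 3.1 Main Results

**Assumption 1 (Lipschitz parameterisation).** The learner measurably assigns to each $S$ a point $W_S$ of a separable Hilbert space and a predictor $f_S$ with values in $[0,1]$, such that

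$$\sup_x|f_S(x)-f_{S'}(x)|\le\|W_S-W_{S'}\|\qquad\text{for all }S,S'.$$

The networks of Richards and Kuzborskij (2021) satisfy this on their input domain after clipping and rescaling. Randomised learners are covered too: view $W_S$ as an $L^2$ function of the random seed and average the predictor over the seed.

A learner is *$\varepsilon$-accurate* if $\mathbf E|f_S(x)-y|\le\varepsilon$ for every realisable $P$, where $(x,y)$ is a fresh example. Mean squared error $\varepsilon^2$ implies this. We define $\gamma_n(\mathcal F,\varepsilon)$ as the infimum of (1) over $\varepsilon$-accurate learners satisfying Assumption 1.

Let $g:X\to\{0,1,*\}$. Call $v\in X$ *label-flipping* if, for some $x$, $g$ equals $1$ on the closed unit ball around $x$ and $0$ on the closed unit ball around $x+v$.

**Theorem 1 (Stability yields a kernel).** *Let $X$ be a finite-dimensional normed space and let $\alpha\in(0,1)$. Suppose that $\{g(\cdot-h):h\in X\}$ has a $\frac18$-accurate learner with stability $\gamma\le1/(8\sqrt n)$. Then there is a continuous positive definite $k:X\to[0,1]$ such that*

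$$1-k(u)\le\frac{10^4\,(n\gamma)^2}{\alpha(1-\alpha)}\,\|u\|^\alpha\quad\text{for }\|u\|\le\tfrac12,$$

*and $k(v)\le\frac12$ for every label-flipping $v$.*

**Corollary 1.** *Let $X$ be a finite-dimensional normed space and let $D>1$.*

*(a) If $D>\kappa(X)$ and $n\ge64/\varepsilon^2$, then $\gamma_n(\mathcal B(X,D),\varepsilon)\le32/(\varepsilon n)$.*

*(b) If $\mathcal B(X,D)$ has a $\frac18$-accurate learner with $\gamma\le1/(8\sqrt n)$, then $\kappa(X)\lesssim D\Lambda^2\log\Lambda$, where $\Lambda=\max\{8,n\gamma\}$.*

Both proofs are in Appendix B. For $\ell_p$ norms we obtain matching bounds.

**Theorem 2 (Optimal stability in $\ell_p$).** *Let $2\le p\le\infty$, $0<\varepsilon<\frac12$ and $\Delta=d^{1/2-1/p}$. For every $D>1$,*

$$\gamma_n\big(\mathcal B(\ell_p^d,D),\varepsilon\big)\ \ge\ \frac{1-2\varepsilon}{2\sqrt n+\sqrt{10}\,(D+1)\,n/\Delta}.$$

*For $D\ge4$ and $n\ge4/\varepsilon$, the same quantity is at most $\min\{2/\sqrt n,\ 9\Delta/(\varepsilon n)\}$.*

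**Proposition 1.** *The class $\mathcal B(X,4)$ has Littlestone dimension one for every nonzero normed space $X$. The total class $\mathcal Q_d$ satisfies*

$$\operatorname{sfat}_\beta(\mathcal Q_d)\lesssim\beta^{-4}\qquad\text{and}\qquad\gamma_n(\mathcal Q_d,\tfrac18)\gtrsim\min\{n^{-1/2},\,d^{1/4}/n\}.$$

Both proofs are in Appendix C. Finite sequential fat-shattering dimension at every scale implies online learnability (Rakhlin et al., 2015). So online learnability is not sufficient for stability in general. For Boolean classes it is necessary, and for total ones it is also sufficient.

**Theorem 3 (Boolean classes).** *Let $0<\varepsilon<\frac12$.*

*(a) A Boolean class of infinite Littlestone dimension, total or not, has $\gamma_n(\mathcal F,\varepsilon)\ge(1-2\varepsilon)/(4\sqrt n)$ for all $n$.*

*(b) Let $\mathcal F$ be a total Boolean class on a countable domain, with at least three members. As $n\to\infty$, $\gamma_n(\mathcal F,\varepsilon)$ follows the table in Section 2.3, with constants depending on $\mathcal F$ and $\varepsilon$.*

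The proof is in Appendix D.

Call an algorithm on $n_0$ examples *private* if it is $(1,\delta)$-differentially private under replacement of one example, with $\delta\le1/(1000n_0)$. It may output any $[0,1]$-valued predictor.

**Corollary 2 (Private learning).** *Consider private algorithms with expected error at most $\frac18$ on every realisable distribution.*

*(a) Learning $\mathcal B(\ell_\infty^d,4)$ requires $n_0\ge\sqrt d/140$.*

*(b) Learning $\mathcal Q_d$ requires $n_0\ge d^{1/4}/140$.*

*(c) Learning $\mathcal B(X,4)$ requires $n_0^2\log(2n_0)\gtrsim\kappa(X)$.*

*Consequently, there is a partial class of Littlestone dimension one that is not privately learnable. There is also a total real-valued class with $\operatorname{sfat}_\beta\lesssim\beta^{-4}$ that is not privately learnable.*

The proof is in Appendix E.

### 3.2 Proof Sketch of Theorem 1

Map the parameters to a unit sphere and let $M(P)$ be their mean under $P$. By the Efron–Stein inequality, they concentrate within $\sqrt n\gamma$ of $M(P)$. Thus $M(P)$ nearly determines the predictor, and translating $P$ by a label-flipping vector must move $M(P)$ by a constant, on average. We want to show that a short translation moves it little. Inner products between translates of $M$ will then give the kernel.

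**Noise limits the sensitivity of the mean.** Add noise $\sum_ja_j\tau_ju_j$ to the inputs. Here $u_1,\dots,u_N$ are unit vectors, the $\tau_j\in[-1,1]$ are independent, and $\sum_ja_j\le1$ keeps the labels valid. The score functions for the locations and scales of this noise are orthogonal, so Bessel's inequality gives

$$\sum_ja_j^2\big(\|\partial_{u_j}M\|^2+\|\partial_{a_j}M\|^2\big)\lesssim(n\gamma)^2. \tag{3}$$

All directions share one budget, however many there are.

**Noise at all scales.** No single choice of $a$ is enough. Equal scales $1/N$ make (3) useless, and a few large scales control only a few directions. We therefore draw the scales at random. Each $a_j$ is usually tiny, and otherwise has density proportional to $s^{-1-\alpha}/N$. For $\alpha<1$ the expected total stays bounded, and (3) becomes, for a typical $j$,

$$\int s^{1-\alpha}\big(\|\partial_{u_j}M\|^2+\|\partial_{a_j}M\|^2\big)\Big|_{a_j=s}\,ds\lesssim(n\gamma)^2,$$

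with a constant depending on $\alpha$. To translate by $\delta u_j$, first raise $a_j$ to about $\delta$, then translate, then lower $a_j$ again. The squared length of this detour is of order $(n\gamma)^2\delta^\alpha$ at most.

**From averages to all vectors.** Averaging over translations gives a kernel that works on average over any given finite lists of vectors. The minimax theorem then gives one kernel for all vectors.

## 4 Additional Related Literature

**Notions of stability.** Stability bounds for kernel machines go back to Bousquet and Elisseeff (2002), and Liu et al. (2017) studied parameter stability in normed spaces. That literature mainly bounds the stability of given algorithms. Characterisations over all algorithms are known for privacy and replicability (Alon et al., 2019; Bun et al., 2020, 2023). The upper bound in Theorem 3(b) rests on the global stability theorem of Bun et al. (2020). The use of Ramsey's theorem in Theorem 3(a) follows Alon et al. (2019), whose result Fioravanti et al. (2024) extended to partial classes. Our exchange of indices expresses the stability of Hilbert space in the sense of Krivine and Maurey (1981).

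**Extracting kernels.** The closest result to Theorem 1 is due to Andoni et al. (2015), who showed that a norm with short sketches admits a similar map into Hilbert space. We borrow their use of duality, and we average over translations as in Aharoni et al. (1985). A stable learner has no communication limit and need not be continuous in the inputs. The multiscale noise is what supplies continuity in our proof. The detour estimate is the trace inequality associated with the extension of Caffarelli and Silvestre (2007). Daniely and Feldman (2019) derived large margins from a different restriction, namely non-adaptive statistical queries.

**High-dimensional lower bounds.** Inequality (3) is of Cramér–Rao type. It is related to fingerprinting arguments for private mean estimation (Bun et al., 2014; Cai et al., 2021) and to lower bounds for replicable mean estimation (Hopkins et al., 2024). Setting one large coordinate against many small ones is familiar from streaming lower bounds (Bar-Yossef et al., 2004) and from metric cotype (Mendel and Naor, 2008).

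## Appendix A. The Mean Parameter

Fix an $\varepsilon$-accurate learner with stability $\gamma$. On any Hilbert space, let $\psi$ be a feature map with $\langle\psi(w),\psi(w')\rangle=e^{-\|w-w'\|^2}$. Then $\|\psi(w)\|=1$ and

$$\min\{1,\|w-w'\|^2\}\le\|\psi(w)-\psi(w')\|^2\le2\|w-w'\|^2. \tag{4}$$

Put $Z_S=\psi(W_S)$. For $S\sim P^n$, write $M(P)=\mathbf EZ_S$ and $\bar f_P=\mathbf Ef_S$.

**Lemma 1 (Concentration).** *For realisable $P$ and $P'$, we have $\mathbf E\|Z_S-M(P)\|^2\le n\gamma^2$ and*

$$\sup_x|\bar f_P(x)-\bar f_{P'}(x)|\le\|M(P)-M(P')\|+2\sqrt n\,\gamma. \tag{5}$$

*Proof.* Apply the Efron–Stein inequality in each coordinate of an orthonormal basis. With (4), the variance is at most $\frac12\sum_i\mathbf E\|Z_S-Z_{S^{(i)}}\|^2\le n\gamma^2$. Predictions lie in $[0,1]$, so Assumption 1 and (4) give $|f_S(x)-f_{S'}(x)|\le\|Z_S-Z_{S'}\|$. Take expectations and use the triangle inequality. ∎

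**A family of distributions.** For the rest of this appendix, the class consists of the translates of $g$. Fix unit vectors $u_1,\dots,u_N$. Fix also label-flipping vectors $v_1,\dots,v_L$, with corresponding points $x_1,\dots,x_L$. Repetitions are allowed in both lists.

For $h\in X$ and $a\in(0,\infty)^N$, let $P_{h,a}$ be the law of $(x,y)$ given by

$$x=h+x_l+(1-y)v_l+\xi,\qquad \xi=\sum_{j=1}^Na_j\tau_ju_j.$$

Here $y$ is a fair bit, $l$ is uniform, and each $\tau_j$ has density $\frac{15}{16}(1-\tau^2)^2$ on $[-1,1]$. All of these are independent.

Call $a$ *admissible* if $\|\xi\|\le1$ always holds. In that case $P_{h,a}$ is realised by $g(\cdot-h)$. Write $M(h,a)=M(P_{h,a})$ and

$$e_j(h,a)=\|\partial_{u_j}M(h,a)\|^2+\|\partial_{a_j}M(h,a)\|^2,$$

where $\partial_{u_j}$ differentiates in $h$ along $u_j$.

**Lemma 2 (Shared budget).** *The map $(t,a)\mapsto M(h+\sum_jt_ju_j,a)$ is continuously differentiable. For every $h$ and every admissible $a$,*

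$$\sum_ja_j^2\,e_j(h,a)\le10n^2\gamma^2.$$

*Proof.* Generate example $i$ from the variables $Y_{ij}=t_j+a_j\tau_{ij}$, its label and its index $l$. Then $Z_S$ is a bounded function of these variables, and this function does not depend on $(t,a)$. The joint density of the $Y_{ij}$ is compactly supported and continuously differentiable, so we may differentiate under the integral. This gives

$$a_j\partial_{t_j}M=\mathbf E\big[(Z_S-M)A_j\big],\qquad a_j\partial_{a_j}M=\mathbf E\big[(Z_S-M)B_j\big],$$

with the centred scores

$$A_j=\sum_{i=1}^n\frac{4\tau_{ij}}{1-\tau_{ij}^2},\qquad B_j=\sum_{i=1}^n\frac{5\tau_{ij}^2-1}{1-\tau_{ij}^2}.$$

Direct integration gives $\mathbf EA_j^2=10n$ and $\mathbf EB_j^2=5n$. The $2N$ scores are orthogonal, by independence and parity. Bessel's inequality in each coordinate of $Z_S$ bounds $\sum_ja_j^2e_j$ by $10n\,\mathbf E\|Z_S-M\|^2$. Now apply Lemma 1. ∎

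Let $h$ have density proportional to $e^{-\rho\|h\|}$, where $\rho>0$. For every measurable $F\ge0$,

$$\mathbf E_hF(h+v)\le e^{\rho\|v\|}\,\mathbf E_hF(h). \tag{6}$$

**Lemma 3 (Labels move the mean).** *Let $V=\max_l\|v_l\|$. For every admissible $a$,*

$$\frac1L\sum_l\mathbf E_h\|M(h+v_l,a)-M(h,a)\|\ge1-2\varepsilon e^{\rho V}-2\sqrt n\,\gamma.$$

*Proof.* Write $\bar f_h=\bar f_{P_{h,a}}$ and define the two kinds of error

$$r_l^1(h)=1-\mathbf E_\xi\bar f_h(h+x_l+\xi),\qquad r_l^0(h)=\mathbf E_\xi\bar f_h(h+x_l+v_l+\xi).$$

Accuracy gives $\frac1L\sum_l(r_l^1(h)+r_l^0(h))\le2\varepsilon$ for every $h$. Evaluate (5) at $h+x_l+v_l+\xi$ and average over $\xi$:

$$1-r_l^1(h+v_l)-r_l^0(h)\le\|M(h+v_l,a)-M(h,a)\|+2\sqrt n\,\gamma.$$

Average over $h$ and $l$, and apply (6) to $r_l^1$. ∎

## Appendix B. Construction of the Kernel (Proof of Theorem 1)

If there is no label-flipping vector, take $k\equiv1$. Otherwise, let $\mathcal K$ be the set of positive definite functions $X\to[0,1]$, continuous or not. It is convex, and it is compact under pointwise convergence. Put

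$$C_*=\frac{1280\,n^2\gamma^2}{\alpha(1-\alpha)}.$$

**Lemma 4.** *Let $w_1,\dots,w_N$ satisfy $0<\|w_j\|\le\frac12$, and let $v_1,\dots,v_L$ be label-flipping. Then some $k\in\mathcal K$ satisfies*

$$\frac1N\sum_j\frac{1-k(w_j)}{\|w_j\|^\alpha}\le C_*,\qquad\frac1L\sum_lk(v_l)\le\frac78.$$

*Proof.* Write $w_j=\delta_ju_j$ with $\|u_j\|=1$. Repeating the whole list changes neither average, so we may take $N$ arbitrarily large. Assume that $a_0:=1/(8N)\le\min_j\delta_j/2$.

**Random scales.** Let $\theta=(1-\alpha)/8$. Draw the $a_j$ independently of each other and of $h$. Each has density $(\theta/N)s^{-1-\alpha}$ on $(a_0,\frac12]$, with the remaining mass placed at $a_0$. This is a valid law for large $N$, because

$$\pi_N:=\mathbf P(a_j\ne a_0)\le\frac{\theta(8N)^\alpha}{\alpha N}\to0.$$

We have $\mathbf E\sum_ja_j\le\frac18+\frac\theta{1-\alpha}=\frac14$. Hence the event $G=\{\sum_ja_j\le\frac12\}$ has probability at least $\frac12$.

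The event $G_j=\{\sum_{i\ne j}a_i\le\frac12\}$ contains $G$ and is independent of $a_j$. On $G_j$ the vector $a$ is admissible. Let $a^{j\to s}$ be $a$ with its $j$th entry set to $s$, and define

$$E_j(s)=\mathbf E\big[\mathbf 1_{G_j}\,e_j(h,a^{j\to s})\big],\qquad I_j=\int_{a_0}^{1/2}s^{1-\alpha}E_j(s)\,ds.$$

Lemma 2 gives $\sum_j\mathbf E[\mathbf 1_{G_j}a_j^2e_j(h,a)]\le10n^2\gamma^2$. Integrating out $a_j$ in the $j$th term yields

$$\frac1N\sum_jI_j\le\frac{80\,n^2\gamma^2}{1-\alpha}. \tag{7}$$

**The detour.** Fix $j$ and write $\delta=\delta_j$. Since $\int_{\delta/2}^\delta s^{1-\alpha}ds\ge\delta^{2-\alpha}/4$, some $s_*\in[\delta/2,\delta]$ has $E_j(s_*)\le4I_j\delta^{\alpha-2}$. Join $(h,a^{j\to a_0})$ to $(h+w_j,a^{j\to a_0})$ by three segments:

1. raise the $j$th scale to $s_*$;
2. translate by $w_j$;
3. lower the $j$th scale to $a_0$.

Measure the increments of $M$ in the norm $F\mapsto(\mathbf E[\mathbf 1_{G_j}\|F\|^2])^{1/2}$. By Minkowski's inequality, (6) and Cauchy–Schwarz, the first and third segments each contribute at most

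$$e^\rho\int_{a_0}^{\delta}\sqrt{E_j(s)}\,ds\le e^\rho\sqrt{I_j\delta^\alpha/\alpha}.$$

The second contributes at most $e^\rho\delta\sqrt{E_j(s_*)}\le2e^\rho\sqrt{I_j\delta^\alpha}$. On the event $a_j\ne a_0$ we use $\|M\|\le1$ instead. Therefore

$$\mathbf E\big[\|M(h+w_j,a)-M(h,a)\|^2\,\big|\,G\big]\le\frac{32e^{2\rho}}\alpha I_j\delta_j^\alpha+8\pi_N. \tag{8}$$

**Averaging over translations.** The kernel

$$K_\rho(x,x')=\mathbf E\big[\langle M(h+x,a),M(h+x',a)\rangle\,\big|\,G\big]$$

is positive semi-definite. It takes values in $[0,1]$, since all inner products $\langle Z_S,Z_{S'}\rangle$ do. By (6), translating both arguments by $v$ changes it by at most $e^{\rho\|v\|}-1$. So any pointwise cluster point as $\rho\to0$ has the form $K(x-x')$.

Set $k=K+1-K(0)\in\mathcal K$. Along the same subnet,

$$2(1-k(v))=\lim\mathbf E\big[\|M(h+v,a)-M(h,a)\|^2\,\big|\,G\big].$$

Lemma 3 and Jensen's inequality give

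$$\frac1L\sum_l2(1-k(v_l))\ge\Big(1-\frac14-\frac14\Big)^2=\frac14,$$

which is the second claim. Inequalities (7) and (8) give the first claim up to an additive $4\pi_N/\min_j\delta_j^\alpha$. Let $N\to\infty$ by repeating the list, and take a cluster point in $\mathcal K$. ∎

**Proof of Theorem 1.** Consider the following continuous affine constraints on $k\in\mathcal K$:

$$\frac{1-k(w)}{\|w\|^\alpha}-C_*\le0\quad\big(0<\|w\|\le\tfrac12\big),\qquad k(v)-\tfrac78\le0\quad(v\text{ label-flipping}).$$

Suppose that they have no common solution. By compactness, some finite subfamily has none. By the minimax theorem, a convex combination of its left-hand sides is bounded below on $\mathcal K$ by a positive number. Each left-hand side is bounded on $\mathcal K$, so we may take the weights to be rational.

List the vectors $w$ and the vectors $v$ with multiplicities proportional to their weights. If one list is empty, fill it arbitrarily. Lemma 4 then gives a $k$ at which the combination is non-positive, a contradiction.

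So a common solution $k$ exists. Its power $k^6$ is positive definite by Schur's product theorem. It satisfies both stated bounds, since $1-k^6\le6(1-k)$ and $(7/8)^6<\frac12$. A positive definite function that is continuous at $0$ is continuous everywhere. ∎

**Proof of Corollary 1.** (a) Take $k$ as in the definition of $\kappa(X)$, with unit-norm feature map $\phi$. Put $r_W(x)=\langle W,\phi(x)\rangle-2$ and predict $\operatorname{clip}(r_W(x))$. The loss $y(1-r_W)_++(1-y)(r_W)_+$ is convex, is 1-Lipschitz in $W$, and bounds the error. It vanishes at $W=4\phi(h)$, where $h$ is the true centre.

Minimise the empirical loss plus $\lambda\|W\|^2$. Strong convexity gives $\|W_S-W_{S^{(i)}}\|\le1/(\lambda n)$, and the training loss is at most $16\lambda$. The expected error is thus at most $16\lambda+1/(\lambda n)$. Take $\lambda=\varepsilon/32$.

(b) Every $v$ with $\|v\|\ge D+1$ is label-flipping. Apply Theorem 1 with $\alpha=1-1/\log\Lambda\ge\frac12$, and let $B=8\cdot10^4\Lambda^2\log\Lambda$. Then $k\ge\frac34$ on the ball of radius $B^{-1/\alpha}$. Rescaling the argument of $k$ gives $\kappa(X)\le(D+1)B^{1/\alpha}$. Finally, $B^{1/\alpha}\le B^{1+2/\log\Lambda}\lesssim B$. ∎

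## Appendix C. Optimal Stability in $\ell_p$ (Proof of Theorem 2)

**Lower bound.** In Appendix A, let $u_1,\dots,u_d$ be the standard basis. Take $x_j=0$, $v_j=(D+1)u_j$ and $a_j=d^{-1/p}$. This $a$ is admissible. By Cauchy–Schwarz, (6) and Lemma 2,

$$\frac1d\sum_j\mathbf E_h\|M(h+v_j,a)-M(h,a)\|^2\le\frac{(D+1)^2e^{\rho(D+1)}}d\,\mathbf E_h\sum_j\|\partial_{u_j}M\|^2\le\frac{10(D+1)^2e^{\rho(D+1)}n^2\gamma^2}{\Delta^2}.$$

Combine this with Lemma 3 and let $\rho\to0$ to obtain

$$1-2\varepsilon\le2\sqrt n\,\gamma+\sqrt{10}\,(D+1)\,n\gamma/\Delta. \tag{9}$$

**First upper bound.** Round the first positive input to a point $c$ of a fixed countable $\frac14$-net, and predict $\mathbf 1\{\|x-c\|_p\le\frac52\}$. This classifies every realisable input correctly. If there is no positive example, predict $0$. With $\pi=P(y=1)$, the expected error is $\pi(1-\pi)^n\le1/n$.

Represent the possible outputs by orthonormal vectors. Resampling $z_i$ changes the output only if $i$ is the first positive index in $S$ or in $S^{(i)}$. These probabilities sum to at most $2$ over $i$, so $\gamma^2\le4/n$.

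**Second upper bound.** Let $n_+$ be the number of positive examples and $c$ the mean of their inputs, with $c=0$ if $n_+=0$. Set

$$\vartheta=\min\Big\{1,\frac{2n_+}{\varepsilon n}\Big\},\qquad W_S=\sqrt2\,\vartheta\,\psi(c),\qquad f_S(x)=\vartheta\operatorname{clip}(3-\|x-c\|_p),$$

where $\psi$ is the Gaussian feature map on $\ell_2^d$. For two samples,

$$\|W_S-W_{S'}\|^2=2(\vartheta-\vartheta')^2+2\vartheta\vartheta'\|\psi(c)-\psi(c')\|^2.$$

Their predictions differ by at most $|\vartheta-\vartheta'|+\min\{\vartheta,\vartheta'\}\min\{1,\|c-c'\|_2\}$. Hence (4) gives Assumption 1.

Now let $S$ and $S'$ be neighbouring samples from one realisable distribution. Then $|\vartheta-\vartheta'|\le2/(\varepsilon n)$. If both contain positive examples, then $\|c-c'\|_2\le2\Delta/\max\{n_+,n_+'\}$, and otherwise $\vartheta\vartheta'=0$. It follows that $\|W_S-W_{S'}\|^2\le72\Delta^2/(\varepsilon n)^2$.

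When $n_+\ge1$, convexity places $c$ within distance $1$ of the true centre. So the expected error is $\pi\,\mathbf E(1-\vartheta)\le\pi\,\mathbf P(n_+<\varepsilon n/2)$. This is at most $\varepsilon$ if $\pi\le\varepsilon$. Otherwise Chebyshev's inequality bounds it by $4/n\le\varepsilon$. ∎

**Proof of Proposition 1.** Suppose $x_1$ is labelled $1$ in $\mathcal B(X,4)$. If a consistent concept labels $x_2$ by $1$, then $\|x_1-x_2\|\le2$. Every consistent centre is then within distance $3$ of $x_2$, so no consistent concept labels it $0$. Thus no tree of depth two is shattered, whereas a single point is.

Each member of $\mathcal Q_d$ extends the member of $\mathcal B(\ell_4^d,2)$ with the same centre. Theorem 2 therefore gives the stability bound.

Now take a tree of depth $T+1$ that $\mathcal Q_d$ shatters at scale $\beta$. Its levels lie in $[\beta,1-\beta]$, so the unclipped functions satisfy the same shattering inequalities. Translate the root input to $0$ and pass to the subtree with first sign $+1$.

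All centres that witness this subtree give a positive value at $0$, so $\|h\|_4\le2$. Every input in the subtree has a positive value for one of these centres, so $\|x_t\|_4\le4$. With coordinatewise powers,

$$\|x-h\|_4^4=\|x\|_4^4-4\langle x^3,h\rangle+6\langle x^2,h^2\rangle-4\langle x,h^3\rangle+\|h\|_4^4.$$

Sum the shattering inequalities along a uniformly random path $b$ of the subtree and take expectations. The terms without $h$ have mean zero, so Hölder's inequality gives

$$\beta T\lesssim\mathbf E\Big\|\sum_tb_tx_t^3\Big\|_{4/3}+\mathbf E\Big\|\sum_tb_tx_t^2\Big\|_2+\mathbf E\Big\|\sum_tb_tx_t\Big\|_4+\mathbf E\Big|\sum_tb_t\Big|.$$

For $1<q<\infty$, a sum of $T$ martingale differences in the unit ball of $\ell_q$ has expected norm at most $C_qT^{1/\min\{q,2\}}$ (Pisier, 1975). The right-hand side is therefore $O(T^{3/4})$, and $T\lesssim\beta^{-4}$. ∎

## Appendix D. Boolean Classes (Proof of Theorem 3)

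For sets of numbers, $A<B$ means that every element of $A$ is smaller than every element of $B$.

**Lemma 5.** *For all $n$ and $\zeta>0$ there is a $T$ with the following property. For any unit vectors $(Z_{\mathbf i})_{\mathbf i\in[T]^n}$ in a Hilbert space, there are non-empty $A<B$ in $[T]$ such that the averages of $Z_{\mathbf i}$ over $A^n$ and over $B^n$ are within $\zeta$ of each other.*

*Proof.* Suppose that there is a counterexample for every $T$. By the finite Ramsey theorem, for every $r$ one of them has a set of $r$ indices on which $\langle Z_{\mathbf i},Z_{\mathbf j}\rangle$ depends, up to $1/r$, only on the order type of the $2n$-tuple $(\mathbf i,\mathbf j)$. There are finitely many order types, so these values converge along a subsequence. The limit defines a positive semi-definite kernel on $\mathbb Q^n$. We thus obtain unit vectors $(Y_{\mathbf i})_{\mathbf i\in\mathbb Q^n}$ whose inner products depend only on the order type.

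Let the $2n$ entries of $(\mathbf i,\mathbf j)$ be distinct, and suppose that $i_s$ and $j_t$ are adjacent in their order. Let $\mathbf i(q)$ be $\mathbf i$ with $i_s$ moved to a point $q$ close to $j_t$. The inner product $\langle Y_{\mathbf i(q)},Y_{\mathbf i(q')}\rangle$ is the same for all $q\ne q'$. So the averages of $Y_{\mathbf i(q)}$ over $w$ points to the left of $j_t$ and over $w$ points to its right are within $2/\sqrt w$ of each other.

Take inner products with $Y_{\mathbf j}$ and let $w\to\infty$. This shows that exchanging the order of $i_s$ and $j_t$ does not change $\langle Y_{\mathbf i},Y_{\mathbf j}\rangle$. By repeated exchanges, the inner product depends only on the order types of $\mathbf i$ and $\mathbf j$ separately.

Now take $A<B$ of size $w$, with averages $\bar Y_A$ and $\bar Y_B$. Two random tuples have a repeated entry with probability $O(n^2/w)$. Given that there is none, their order types are independent and uniform. Hence $\|\bar Y_A\|^2$, $\|\bar Y_B\|^2$ and $\langle\bar Y_A,\bar Y_B\rangle$ all lie within $O(n^2/w)$ of one number, and $\|\bar Y_A-\bar Y_B\|^2=O(n^2/w)$. Taking first $w$ and then $r$ large gives a contradiction. ∎

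**Part (a).** Take a shattered tree of the depth $T$ given by Lemma 5, and a uniformly random path $b\in\{0,1\}^T$. Let $z_t=(x_t(b_{<t}),b_t)$. For $\mathbf i\in[T]^n$, regard $Z_{(z_{i_1},\dots,z_{i_n})}$ as a unit vector in the $L^2$ space of functions of $b$.

Let $P_{b,A}$ be the law of $z_t$ for $t$ uniform in $A$. It is realisable. Lemma 5 gives $A<B$ with

$$\mathbf E_b\|M(P_{b,A})-M(P_{b,B})\|\le\zeta.$$

The predictor $\bar f_{P_{b,B}}$ has error at most $\varepsilon$ on $P_{b,B}$. For $t\in B$, the label $b_t$ is independent of $x_t$ and of $P_{b,A}$. So $\bar f_{P_{b,A}}$ has expected error $\frac12$ on $P_{b,B}$. By (5), $\frac12-\varepsilon\le\zeta+2\sqrt n\gamma$. Let $\zeta\to0$. ∎

**Part (b), infinite Littlestone dimension.** If the VC dimension is finite, some deterministic learner is $\varepsilon$-accurate with a fixed number $n_0$ of examples. Run it on the first $n_0$ examples, and represent its countably many outputs by orthonormal vectors. Then $\gamma^2\le2n_0/n$, which matches part (a).

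If the VC dimension is infinite, label a shattered set of size much larger than $n$ at random. This forces an error arbitrarily close to $\frac12$.

**Part (b), finite Littlestone dimension.** We use the following theorem of Bun et al. (2020). For a total Boolean class of finite Littlestone dimension and every $\sigma>0$, there are $\mu>0$ and a randomised algorithm of finite sample size with this property: for every realisable $P$, some hypothesis $g_P$ of error at most $\sigma$ is output with probability at least $\mu$.

Append a validation sample, and discard the output if its validation error exceeds $2\sigma$. By Hoeffding's inequality, a large enough total sample size $n_0$ ensures two things:

- $g_P$ is returned with probability at least $\mu/2$;
- a hypothesis of error above $3\sigma$ is returned with probability at most $\sigma\mu/8$.

Split $S$ into $r=\lfloor n/n_0\rfloor$ blocks. Let $F(g)$ be the probability that the algorithm returns $g$ on a block, averaged over the blocks. As the domain is countable, only countably many $g$ can ever have $F(g)>0$. Define

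$$w(g)=\big(F(g)-\tfrac\mu8\big)_+,\qquad f_S=\frac{\sum_gw(g)\,g}{\max\{\|w\|_1,\mu/8\}},\qquad W_S=(16/\mu)^{3/2}\,w\in\ell_2.$$

The map $w\mapsto w/\max\{\|w\|_1,\mu/8\}$ is $(16/\mu)$-Lipschitz in $\ell_1$. Each $w$ has at most $8/\mu$ nonzero entries, so $\|w-w'\|_1\le\sqrt{16/\mu}\,\|w-w'\|_2$. Thus Assumption 1 holds. Changing one example changes $F$ by at most $2/r$ in $\ell_1$, so $\gamma=O(1/n)$.

With probability at least $1-e^{-r\mu^2/8}$ we have $F(g_P)\ge\mu/4$. In that case $f_S$ is a convex combination of hypotheses, with weights at most $8F(g)/\mu$. The expected error is therefore at most $3\sigma+\sigma+e^{-r\mu^2/8}$. This is at most $\varepsilon$ for $\sigma=\varepsilon/5$ and large $n$.

For the lower bound, among three members there are two, $g$ and $g'$, that agree at some $x_0$ and differ at some $x_1$. Let $P_s$ give mass $s$ to $(x_1,g(x_1))$ and mass $1-s$ to $(x_0,g(x_0))$. The score of $P_s^n$ has variance $n/(s(1-s))$. By Cauchy–Schwarz and Lemma 1,

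$$\Big\|\frac d{ds}M(P_s)\Big\|\le\frac{n\gamma}{\sqrt{s(1-s)}}.$$

Integrate over $s$, and do the same for $g'$. The point masses at $(x_1,0)$ and $(x_1,1)$ then have mean parameters within $2\pi n\gamma$ of each other. Under a point mass $Z_S$ is deterministic, and the two predictions at $x_1$ differ by at least $1-2\varepsilon$. Hence $\gamma\ge(1-2\varepsilon)/(2\pi n)$. ∎

## Appendix E. Private Learning (Proof of Corollary 2)

We turn a private algorithm for any of the three classes into a stable learner of $\mathcal B(X,10)$, where $X=\ell_4^d$ in the case of $\mathcal Q_d$. Halve all inputs, and round them to a fixed countable $\frac12$-net. Positive inputs are now within distance $1$ of the halved centre, and negative inputs are at distance at least $4$ from it. So the resulting distribution is realisable for the given class.

Let $n=500n_0^2$, and run the private algorithm on $n_0$ of the $n$ rounded examples, drawn without replacement. By amplification through subsampling (Balle et al., 2018), the result is $(\epsilon',\delta')$-differentially private with

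$$e^{\epsilon'}=1+(e-1)n_0/n,\qquad\delta'=\delta n_0/n.$$

There are countably many rounded samples, so the output laws have densities $q_S$ with respect to one measure. Put $W_S=\sqrt{q_S}\in L^2$, and let $f_S(x)$ be the mean prediction at the halved and rounded $x$. This learner is $\frac18$-accurate by Jensen's inequality. It satisfies Assumption 1, because the total variation distance between the two output laws is at most $\|\sqrt{q_S}-\sqrt{q_{S'}}\|_2$.

Let $q$ and $q'$ come from neighbouring samples. Where $q\ge q'$, comparison with $\min\{q,e^{\epsilon'}q'\}$ gives

$$(\sqrt q-\sqrt{q'})^2\le2(q-e^{\epsilon'}q')_++2(e^{\epsilon'/2}-1)^2\min\{q,q'\}.$$

The symmetric bound holds where $q<q'$. Privacy gives $\int(q-e^{\epsilon'}q')_+\le\delta'$, so integration yields

$$\gamma^2\le\frac{4\delta n_0}n+\frac{2n_0^2}{n^2}\le\frac1{125\,n}.$$

Thus $\sqrt n\gamma\le\frac18$ and $n\gamma\le2n_0$. Inequality (9) with $D=10$ and $\varepsilon=\frac18$ gives $\frac12\le22\sqrt{10}\,n_0/\Delta$, which proves (a) and (b). Corollary 1(b) proves (c).

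Finally, define the classes in (a) and (b) by the same formulas on the space of finitely supported sequences. The dimension bounds in Proposition 1 hold there with the same proofs. A private learner for either class would be a private learner in every dimension $d$ with the same $n_0$, contradicting (a) or (b). ∎
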